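# The Limits of Path Packing Bounds for the Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

The minimum evolution problem asks for a shortest edge-weighted binary tree whose path lengths dominate given distances between $n$ taxa. Its matching, TSP and triangular lower bounds all come from packings of paths that use each edge at most twice. We study the best bound obtainable when each edge may be used $q$ times and the packing may depend on the tree. A known rounding argument shows that its relative gap is at most $2/q$. We prove that, for every $n\ge 850$, there is a single metric on which the gap exceeds $1/(16000q)$ for all $q\le 2^{n/12}$. The least $q$ that closes the gap on all metrics with $n\ge6$ taxa lies between $2^{\lfloor n/3\rfloor}$ and $2^{n-4}$. We also show that, for every binary tree with $c\ge3$ cherries, the largest multiplicity of an irreducible multi-tour lies between $2^{\lfloor c/900\rfloor}$ and $2^{2c-5}$. No complexity assumption is used.

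**Keywords:** minimum evolution criterion; path packing; minimal filling; multi-tour; integrality gap

## 1. INTRODUCTION

A *phylogenetic tree* (PT) on a set $\Gamma$ of $n\ge4$ taxa is an unrooted tree $T=(V,\mathcal E)$ whose leaves are the taxa and whose other vertices have degree three. It has $2n-3$ edges. An edge is *external* if it contains a leaf, and *internal* otherwise. A *cherry* is a pair of leaves with a common neighbor.

Let $\mathbf D=\{d_{ij}\}$ be a symmetric non-negative matrix of distances between the taxa. We identify a pair $p=\{i,j\}$ with the path joining $i$ and $j$ in $T$. The length of $T$ is defined as follows:

**Model 1.**
$$z(T)=\min\Big\{\sum_{e\in\mathcal E}w_e\ :\ \sum_{e\in p}w_e\ge d_p\ \ \forall p,\quad \mathbf w\ge0\Big\}.$$

The *Minimum Evolution Problem* (MEP), which goes back to [16], is to find a PT attaining $z^*=\min_T z(T)$. Catanzaro, Labbé, Pesenti and Salazar-González [2] proposed mixed integer models for MEP, found their relaxations weak, and developed combinatorial lower bounds on $z^*$. The most successful in their experiments was the TSP bound $z_{tsp}$, half the length of a shortest tour of the taxa, which builds on [10].

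In this article we ask how far the argument behind these bounds can be taken. For a vector $\mathbf y$ indexed by the pairs, let $y(e)=\sum_{p\ni e}y_p$ be the *load* of edge $e$, and write $\mathbf d\cdot\mathbf y=\sum_pd_py_p$. For a positive integer $q$, a *$q$-packing* of $T$ is a non-negative integer vector with all loads at most $q$. Its *value* $\mathbf d\cdot\mathbf y/q$ is at most $z(T)$. The strongest bound available from packings that use no edge more than $q$ times is therefore:

**Model 2.**
$$z_q=\min_T z_q(T),\qquad z_q(T)=\max\Big\{\frac{\mathbf d\cdot\mathbf y}{q'}\ :\ 1\le q'\le q,\ \ \mathbf y\text{ is a }q'\text{-packing of }T\Big\}.$$

Clearly $z_1\le z_2\le\dots\le z^*$. The matching bound $z_C$ of [2] is at most $z_1$, and the TSP and triangular bounds are at most $z_2$. The surrogate bound $z_{RS(1)}$ takes each path once, so it is at most $z_{\lfloor n^2/4\rfloor}$.

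When $\mathbf D$ is a metric, $z^*$ is the weight of a *minimal filling* in the sense of Ivanov and Tuzhilin [6]. Eremin [3] expressed this weight by a minimax formula over *multi-tours*. A multi-tour of multiplicity $k$ is a closed sequence of paths between leaves that uses each edge exactly $2k$ times. After division by $k$, it gives a point of the polytope
$$\Lambda_T=\{\boldsymbol\lambda\ge0\ :\ \lambda(e)=2\ \ \forall e\in\mathcal E\}.$$
The vertices of $\Lambda_T$ correspond to the *irreducible* multi-tours, which are the ones the formula needs [7, 15]. Accordingly, define the *multiplicity* of a vertex $\boldsymbol\lambda$ as the least positive integer $k$ such that $k\boldsymbol\lambda$ is integral. Let $\mu(T)$ be the largest multiplicity of a vertex of $\Lambda_T$.

Ivanov and Tuzhilin [7] proved that $\mu(T)\le2^{2n-5}$. Shcherbakov [15] described $\Lambda_T$ for trees with two cherries. He also proved that $\mu(T)\le2$ for trees with three cherries, and Ivanov and Shcherbakov [5] showed that this value is attained. We refer to [8] for a recent account. We know of no earlier lower bound on $\mu(T)$ that grows with the tree.

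For a fixed tree, a packing is an integral multicommodity flow. The rounding method of Könemann, Parekh and Pritchard [9] gives $z_q\ge(1-2/q)z^*$. Those authors also proved a hardness of approximation result of order $1/q$ for general trees with capacities at least $q$. A lower bound on the gap of Model 2 needs a different kind of instance: the tree must be binary, its capacities must be equal, and no other PT may be shorter.

We prove that the order $1/q$ cannot be improved, even on metrics and even when $q$ is exponential in $n$ (Theorem 4). We show that the least $q$ for which $z_q=z^*$ on all metrics is $2^{\Theta(n)}$ (Theorems 2 and 3). Finally, we show that $\mu(T)$ is exponential in the number $c$ of cherries, whatever the shape of the tree. The upper bound of [7] holds with $c\ge 3$ in place of $n$ (Theorem 2), and a lower bound $2^{\lfloor c/900\rfloor}$ holds for every PT (Theorem 5).

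Section 2 relates $z_q$ to $\Lambda_T$ and shows how to make a prescribed tree optimal. Section 3 gives the upper bounds on the gap and on the multiplicity. Section 4 contains the constructions.

## 2. PACKINGS AND MULTI-TOURS

### 2.1. Turns and Partial Tours

A *turn* $\theta$ at a vertex is a pair of distinct edges incident with that vertex. Its load $y(\theta)$ is the sum of $y_p$ over the paths containing both edges. If $e,f,g$ are the edges at a vertex of degree three, then
$$2y(\{e,f\})=y(e)+y(f)-y(g).\tag{1}$$
Hence a non-negative vector belongs to $\Lambda_T$ if and only if it gives load 1 to every turn of $T$.

We use the following form of flow decomposition.

**Lemma 1.** *Let $U$ be a tree with leaf set $\Gamma$, not necessarily binary, and give each turn $\theta$ a number $\rho(\theta)\ge0$. Suppose that, for each internal edge $e$, the numbers of the turns containing $e$ have the same sum at both ends of $e$. Then some $\mathbf y\ge0$ satisfies $y(\theta)=\rho(\theta)$ for all $\theta$.*

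**Proof.** By the hypothesis, a positive turn extends in both directions to a path between leaves all of whose turns are positive. Give this path the smallest of their numbers, and subtract that number from each of them. The hypothesis is preserved and the number of positive turns decreases. Repeat until none is left. ■

Call $\boldsymbol\xi\ge0$ a *partial tour* of a PT if $\xi(\theta)\le1$ for every turn. Lemma 1 applies to $\rho(\theta)=1-\xi(\theta)$, since both sums at $e$ equal $2-\xi(e)$. Thus every partial tour has a *completion*, that is, a point $\boldsymbol\lambda\in\Lambda_T$ with $\boldsymbol\lambda\ge\boldsymbol\xi$. If $\xi(\theta)=1$, then $\lambda_p=\xi_p$ for every path $p$ through $\theta$.

### 2.2. Metrics With a Prescribed Optimal Tree

Fix a PT $T$, and let $\tau_p$ be the number of edges of path $p$ in $T$. Given $\boldsymbol\lambda\in\Lambda_T$ with support $S$, define
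$$d_p=\begin{cases}5\tau_p&\text{if }p\in S,\\ 5\tau_p-1&\text{otherwise.}\end{cases}\tag{2}$$

The next lemma is a statement of the safety radius type [1]. It matters that the factor 5 does not depend on $n$. The proof averages over the plane drawings of a tree, as in [14].

**Lemma 2.** *The matrix (2) is a metric. We have $z^*=z(T)=5(2n-3)$, and $z(T')\ge z^*+\frac12$ for every PT $T'\ne T$. Moreover, every $\mathbf y\ge0$ with loads at most $q$ on $T$ satisfies*
$$qz^*-\mathbf d\cdot\mathbf y=\delta_q(\mathbf y):=5\sum_{e\in\mathcal E}\big(q-y(e)\big)+\sum_{p\notin S}y_p.\tag{3}$$

**Proof.** For distinct taxa, $\tau_{ij}+\tau_{jk}-\tau_{ik}\ge2$, so $d_{ij}+d_{jk}-d_{ik}\ge8$. The weights $w_e=5$ are feasible for $T$. Since $\sum_p\tau_py_p=\sum_{e}y(e)$ for all $\mathbf y$, we also have $z(T)\ge\mathbf d\cdot\boldsymbol\lambda/2=5(2n-3)$. The same identity gives (3) once we know that $T$ is optimal.

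Let $T'\ne T$. Each edge of a tree defines a *split* of $\Gamma$ into two parts. Suppose that $m\ge1$ splits of $T$ do not occur in $T'$. A tree without vertices of degree two is determined by its splits [13]. Hence contracting, in either tree, the edges whose splits do not occur in the other gives the same tree $U$. Let $W$ be the set of vertices of $U$ of degree at least four. Then $\sum_{v\in W}(\deg v-3)=m$, and so
$$\sum_{v\in W}\deg v\le4m.$$

Draw $T'$ in the plane, choosing the cyclic order of the edges at each internal vertex independently and uniformly. Let $A|B$ be a split of $T$ that does not occur in $T'$. The splits of a binary tree form a maximal compatible family [13]. So there are $a,a'\in A$ and $b,b'\in B$ such that an edge of $T'$ separates $\{a,b\}$ from $\{a',b'\}$.

Reversing the order at the vertex where the paths between $a$, $b$ and $a'$ meet exchanges $a$ and $b$ in the cyclic order of these four leaves. They therefore alternate between $A$ and $B$ with probability $1/2$. Fix a drawing in which, for at least $m/2$ of the $m$ splits, the cyclic order of the leaves changes side at least four times. This drawing induces a cyclic order of the edges around each $v\in W$.

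Let $\boldsymbol\xi$ be the restriction of $\boldsymbol\lambda$ to the pairs whose paths in $U$ avoid $W$. At an internal vertex outside $W$, put $\rho(\theta)=1-\xi(\theta)\ge0$. At a vertex of $W$, put $\rho(\theta)=1$ if the two edges are consecutive, and $\rho(\theta)=0$ otherwise. Both sums at an internal edge $e$ equal $2-\xi(e)$, because $\xi(e)=0$ when $e$ meets $W$. Let $\mathbf y$ be given by Lemma 1, and put $\boldsymbol\lambda'=\boldsymbol\xi+\mathbf y$.

The vector $\boldsymbol\lambda'$ gives load 2 to each edge of $U$. Consider an edge of $T$ or $T'$ that was contracted into $v\in W$. Each subtree around $v$ lies on one side of its split, so its load is the number of changes of side around $v$. This number is 2 for the edges of $T'$, and hence $\boldsymbol\lambda'\in\Lambda_{T'}$. It is at least 2 for all $m$ contracted edges of $T$, and at least 4 for at least $m/2$ of them. Therefore
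$$\sum_p\tau_p\lambda'_p\ge2(2n-3)+m.$$

Both $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ have coordinate sum $n$, as is seen from the external edges. The paths through $v\in W$ have total value $\deg v$ in $\boldsymbol\lambda$. Thus $\sum_py_p=\sum_p(\lambda_p-\xi_p)\le4m$. Since $\boldsymbol\xi$ is supported in $S$,
$$2z(T')\ge\mathbf d\cdot\boldsymbol\lambda'\ge10(2n-3)+5m-4m\ge10(2n-3)+1.\qquad■$$

### 2.3. Multiplicity and Exactness

We need a theorem of Ivanov, Ovsyannikov, Strelkova and Tuzhilin [4]: if $\mathbf D$ is a metric, then removing the condition $\mathbf w\ge0$ from Model 1 does not change the minimum over all PTs. Together with Lemma 2, it shows that $2\mu(T)$ is exactly the value of $q$ that the tree $T$ may require.

**Theorem 1.** *Let $T$ be a PT.*

1. *If $\mathbf D$ is a metric and $q\ge2\mu(T)$, then $z_q(T)\ge z^*$.*
2. *There is an integer metric for which $T$ is the only optimal PT and $z_q<z^*$ for all $q<2\mu(T)$.*

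**Proof.** By duality, the optimum of Model 1 without sign constraints equals $\mathbf d\cdot\boldsymbol\lambda/2$ for some vertex $\boldsymbol\lambda$ of $\Lambda_T$. By [4] this is at least $z^*$. If $k$ is the multiplicity of $\boldsymbol\lambda$, then $k\boldsymbol\lambda$ is a $2k$-packing with this value.

For the second part, apply (2) to a vertex $\boldsymbol\lambda$ of multiplicity $\mu(T)$. Suppose that a $q'$-packing $\mathbf y$ of $T$ has value $z^*$. By (3), $2\mathbf y/q'$ is a point of $\Lambda_T$ supported in $S$, so it equals $\boldsymbol\lambda$. A cherry has value 1 in $\boldsymbol\lambda$, so $q'$ is even. Hence $q'/2\ge\mu(T)$. ■

## 3. UPPER BOUNDS

### 3.1. Rounding Bound

The following proposition is an application of the iterated rounding argument of [9]. We reproduce the argument for completeness.

**Proposition 1.** *For every non-negative $\mathbf D$ and every $q\ge3$, we have $z_q\ge(1-2/q)z^*$.*

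**Proof.** Fix $T$. By duality, some real $\mathbf y\ge0$ with loads at most $q-2$ has $\mathbf d\cdot\mathbf y=(q-2)z(T)$. Set aside its integer part. What remains is feasible for a linear program with variables in $[0,1]$ and integer residual capacities. Repeatedly take an optimal vertex and fix its integral variables, updating the capacities.

Suppose that all $N\ge1$ remaining variables are fractional at such a vertex. Choose $N$ linearly independent tight edge constraints and contract all other edges. We obtain a tree with $N+1$ vertices on which the $N$ paths have $2N$ ends. At least two paths end at each vertex of degree two, because its two edges carry different sets of paths and both have integer loads.

If every edge carried at least four paths, at least four paths would end at each leaf. A tree has more leaves than vertices of degree at least three, so there would be at least $2(N+1)$ ends. Hence some tight edge carries between one and three paths. Its residual capacity is at least 1, so deleting its constraint can cause an excess of at most 2. Delete it and continue.

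The total objective never decreases. We end with a $q$-packing of value at least $(1-2/q)z(T)$. ■

### 3.2. Cherry Bound

We now show that the leaves outside the cherries can be eliminated from the equations of a vertex without creating denominators.

**Theorem 2.** *If $T$ has $c\ge3$ cherries, then $\mu(T)\le2^{2c-5}$. If $c=2$, then $\mu(T)=1$. Consequently, $z_q=z^*$ for every metric on $n\ge6$ taxa and every $q\ge2^{n-4}$.*

**Proof.** Root $T$ at the common neighbor of a cherry. A *port* is a turn consisting of an external and an internal edge. It is *upward* if its internal edge leads toward the root, and *downward* otherwise.

The root has two downward ports. The other $c-1$ vertices adjacent to two leaves have two upward ports each. A vertex adjacent to exactly one leaf has one port of each kind. Thus there are $2c-4$ more upward ports than downward ports. Call the remaining internal vertices *forks*.

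Every path other than a cherry uses exactly two ports, one at each end. Either it uses one port of each kind, and we call it *straight*, or it uses two upward ports, and we call it *bent*. A path is bent exactly when its highest vertex is a fork. Every point of $\Lambda_T$ satisfies the following equations, since each states that a turn has load 1:

- each cherry has value 1;
- each port has load 1;
- for each fork $v$, the bent paths with highest vertex $v$ have total value 1.

Conversely, any real solution of these equations gives load 2 to every edge. This is immediate for an external edge. For an internal edge it follows by induction from the bottom. The edge above a cherry has load $1+1$, the edge above a vertex adjacent to one leaf has load $2-1+1$, and the edge above a fork has load $2+2-2$.

Let $\boldsymbol\lambda$ be a vertex of $\Lambda_T$, and discard all paths outside its support. The equations above then have $\boldsymbol\lambda$ as their only real solution. Form the graph whose vertices are the ports and whose edges are the straight paths. It is bipartite. It is also a forest, since alternately adding and subtracting a constant along a cycle would give another solution.

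For a component $K$, let $\sigma_K$ be its number of upward ports minus its number of downward ports. For a bent path $p$, let $\nu_K(p)$ be the number of ports of $p$ in $K$. Adding the equations of the upward ports of $K$ and subtracting those of its downward ports gives
$$\sum_{p\text{ bent}}\nu_K(p)\lambda_p=\sigma_K.\tag{4}$$
Thus $\sigma_K\ge0$, and $\sigma_K\ge1$ if $K$ meets a bent path. Since $\sum_K\sigma_K=2c-4$, the number $R$ of components that meet bent paths is at most $2c-4$.

Given real values of the bent paths satisfying (4), the port equations have a unique solution for the straight paths. It is found by removing the leaves of each tree $K$ one at a time, the last equation being a consequence of (4). The values so found are integer combinations of 1 and the values of the bent paths. Hence (4) and the fork equations have a unique solution, and it suffices to bound its common denominator. If $c=2$ there are no bent paths, and $\boldsymbol\lambda$ is integral.

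For each fork, use its equation to eliminate one bent path from (4). We obtain $R$ equations with integer right-hand sides and, say, $s$ linearly independent columns. Each column has the form
$$(\mathbf e_{K_1}-\mathbf e_{K_2})+(\mathbf e_{K_3}-\mathbf e_{K_4}),$$
where the $\mathbf e_K$ are unit vectors. The columns have sum zero, so $s\le R-1\le2c-5$.

If $s=0$, the solution is integral. Otherwise choose a nonsingular $s\times s$ submatrix and expand its determinant linearly in each column. In each of the $2^s$ resulting matrices, every column has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. Such a matrix has determinant $0$ or $\pm1$. By Cramer's rule, the multiplicity of $\boldsymbol\lambda$ is at most $2^s\le2^{2c-5}$.

The last assertion follows from Theorem 1 and $2c\le n$. ■

## 4. LOWER BOUNDS

In this section we construct partial tours that force the value of one path to be $(t+\omega)/2$, where $t$ is the value of another path and $\omega\in\{0,1\}$. Repeating the construction produces any binary expansion.

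### 4.1. Halving Cells

A *spine* is a path $v_0,v_1,\dots,v_{r+1}$ of $T$, whose ends need not be leaves. For $1\le i\le r$, let $u_i$ be the neighbor of $v_i$ outside the spine. The *branch* $B_i$ is the component of $T-v_i$ containing $u_i$. If $u_i$ is a leaf, put $a_i=b_i=u_i$. Otherwise call $i$ *wide*, and choose taxa $a_i$ and $b_i$ in different components of $B_i-u_i$.

The turns at $v_i$ are
$$\theta_i^-=\{v_{i-1}v_i,\ v_iu_i\},\qquad \theta_i^+=\{u_iv_i,\ v_iv_{i+1}\},$$
and the *through turn*, formed by the two spine edges. For a wide $i$, let $\theta_i^0$ be the turn at $u_i$ on the way from $v_i$ to $a_i$. If also $2\le i\le r-1$, define the three paths
$$\alpha_i=\{a_{i-1},a_i\},\qquad\beta_i=\{a_i,b_{i+1}\},\qquad\gamma_i=\{a_{i-1},b_{i+1}\}.$$

A *1-cell* at such an index $i$ occupies $v_{i-1},v_i,v_{i+1}$ and their branches. It consists of $\alpha_i,\beta_i,\gamma_i$ and two further paths:

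- the *input* $p_{\rm in}$ arrives along the spine from $v_{i-2}$ and ends at $b_{i+1}$;
- the *output* $p_{\rm out}$ starts at $b_i$ and follows the spine forward beyond the last vertex occupied by the cell.

A *0-cell* uses a second wide index $i'$, with $i+2\le i'\le r-1$. It occupies $v_{i-1},\dots,v_{i'+1}$ and their branches. In addition to the five paths above, it contains $\alpha_{i'},\beta_{i'},\gamma_{i'}$ and the *link* $\ell=\{b_i,b_{i'}\}$. In either type of cell the input may be absent, and its value is then read as 0.

Given $t\in[0,1]$, assign the following values to the paths of an $\omega$-cell:
$$p_{\rm in}:\ t,\qquad \alpha_i:\ \frac{1+t}2,\qquad\beta_i,\gamma_i:\ \frac{1-t}2,\qquad p_{\rm out}:\ \frac{t+\omega}2,\qquad \alpha_{i'},\beta_{i'},\gamma_{i'},\ell:\ \frac12.\tag{5}$$

Table 1 lists the *marked* turns of the cell, the paths of the cell that use each of them, and a coefficient $\kappa_\theta$. The coefficients of an $\omega$-cell add up to $\omega$. A vector *respects* the cell if no other path of its support uses a marked turn.

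TABLE 1. Marked turns. The link and the last four rows occur only in a 0-cell.

| Turn $\theta$ | Paths | $\kappa_\theta$ |
|---|---|---|
| $\theta_{i-1}^+$ | $\alpha_i,\ \gamma_i$ | $1$ |
| $\theta_i^0$ | $\alpha_i,\ \beta_i$ | $-1$ |
| $\theta_{i+1}^-$ | $\beta_i,\ \gamma_i,\ p_{\rm in}$ | $-1$ |
| $\theta_i^+$ | $\beta_i,\ p_{\rm out},\ \ell$ | $2$ |
| $\theta_{i'-1}^+$ | $\alpha_{i'},\ \gamma_{i'}$ | $1$ |
| $\theta_{i'}^0$ | $\alpha_{i'},\ \beta_{i'}$ | $1$ |
| $\theta_{i'+1}^-$ | $\beta_{i'},\ \gamma_{i'}$ | $-1$ |
| $\theta_{i'}^-$ | $\alpha_{i'},\ \ell$ | $-2$ |

**Lemma 3.** *Consider an $\omega$-cell.*

1. *Under (5), every marked turn has load 1. At the vertices occupied by the cell, every through turn has load at most $(1+t)/2$, and every other turn has load at most 1.*
2. *Every vector $\mathbf y$ that respects the cell satisfies*
$$2y_{p_{\rm out}}-y_{p_{\rm in}}=\sum_{\theta\text{ marked}}\kappa_\theta\,y(\theta).\tag{6}$$

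**Proof.** The loads of the marked turns are read from Table 1. Each unmarked turn $\theta_k^\pm$ of the cell is used by at most one of its paths.

The through turn at $v_{i-1}$ has load $t$, and the one at $v_i$ has load $t+(1-t)/2$. In a 1-cell, the through turn at $v_{i+1}$ carries only the output. In a 0-cell, the through turns at $v_{i+1},\dots,v_{i'-1}$ carry the output and the link, the one at $v_{i'}$ carries the output and $\gamma_{i'}$, and the one at $v_{i'+1}$ carries only the output. All these loads are at most $(1+t)/2$.

In a wide branch $B_k$, each of $a_k$ and $b_k$ is an end of paths of total value at most 1. The routes from $v_k$ to these two leaves share no turn, so the turns inside $B_k$ have load at most 1.

For the second part, the first four rows of Table 1 contribute $2y_{p_{\rm out}}+2y_\ell-y_{p_{\rm in}}$ to the right-hand side of (6), without the term $2y_\ell$ in a 1-cell. The last four rows contribute $-2y_\ell$. ■

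If a partial tour respects a cell and takes the values (5) on it, then every completion also respects the cell, because the marked turns already have load 1.

### 4.2. Chains of Cells

For $h\ge1$ and $n\ge3h+3$, let $T_{n,h}$ be the following PT. Its spine $v_0,\dots,v_{r+1}$ joins two leaves and has $r=n-h-2\ge2h+1$. The branches $B_2,B_4,\dots,B_{2h}$ have two leaves each, and the other branches are single leaves. This tree has $n$ leaves and $h+2$ cherries.

A *chain* with bits $\omega_1,\dots,\omega_L$ is a sequence of cells along this spine, the $j$-th being an $\omega_j$-cell. Consecutive cells share at most one spine vertex. The first cell has no input. The output $p_j$ of cell $j$ is the input of cell $j+1$, and $p_L$ ends at $v_{r+1}$. Put
$$t_0=0,\qquad t_j=\frac{t_{j-1}+\omega_j}2,$$
and give cell $j$ the values (5) with $t=t_{j-1}$.

At a shared vertex $v_k$ the branch is a single leaf. The earlier cell uses $\theta_k^-$, the later one uses $\theta_k^+$, and only their common path uses the through turn. A spine vertex outside the cells carries at most one path. By Lemma 3 we therefore obtain a partial tour. It respects all the cells, and the marked turns of different cells are distinct.

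Fix a completion $\boldsymbol\lambda$, with support $S$. The *metric of the chain* is the matrix (2) defined by $\boldsymbol\lambda$.

As an example, take $T_{9,2}$, with spine ends $A$ and $I$ and branches $\{B\},\{C,D\},\{E\},\{F,G\},\{H\}$. A chain of two 1-cells has $p_1=DH$ and $p_2=GI$. It has the following completion:

| Value | Paths |
|---|---|
| $1$ | $AB,\ CD,\ FG,\ HI$ |
| $3/4$ | $EF,\ GI$ |
| $1/2$ | $BC,\ CE,\ BE,\ DH,\ AD$ |
| $1/4$ | $FH,\ EH,\ AG,\ AI$ |

The next lemma shows that a packing loses value in proportion to its total departure from the recursion for $t_j$.

**Lemma 4.** *Consider a chain and its metric. Let $\mathbf y\ge0$ be a real vector with loads at most $q$ on $T_{n,h}$. Put $y_{p_0}=0$ and*
$$\eta_j=4y_{p_j}-2y_{p_{j-1}}-\omega_jq,\qquad j=1,\dots,L.$$
*Then $\sum_j|\eta_j|\le16\,\delta_q(\mathbf y)$.*

**Proof.** Write $\mathbf y=\mathbf y'+\mathbf y''$, where $\mathbf y'$ is the restriction of $\mathbf y$ to $S$ together with the paths of the cells. Then $\mathbf y'$ respects every cell, and $\mathbf y''$ is supported outside $S$. Let $s_e=q-y(e)\ge0$. If $\theta$ is a turn at a vertex with edges $e,f,g$, then (1) gives
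$$|2y'(\theta)-q|\le s_e+s_f+s_g+2y''(\theta).$$

Each vertex has at most two marked turns. Each path uses at most four marked turns, since it uses $\theta_k^0$ or $\theta_k^\pm$ only when it has exactly one end in $B_k$. Summing over all marked turns, we obtain
$$\sum_\theta|2y'(\theta)-q|\le4\sum_es_e+8\sum_{p\notin S}y_p\le8\,\delta_q(\mathbf y).$$

By (6), $\eta_j$ is the sum of $\kappa_\theta\,(2y'(\theta)-q)$ over the marked turns of cell $j$. The claim follows because $|\kappa_\theta|\le2$. ■

**Theorem 3.**

1. *For all $c\ge3$ and $n\ge3c-3$, some PT with $n$ leaves and $c$ cherries has $\mu(T)\ge2^{c-2}$.*
2. *For every $n\ge6$ there is an integer metric on $n$ taxa, with entries at most $20n$, such that*
$$z^*=20(2n-3)+\frac12-2^{-\lfloor n/3\rfloor}.$$
*For this metric, $z_q<z^*$ whenever $q<2^{\lfloor n/3\rfloor}$.*

**Proof.** On $T=T_{n,h}$ take the chain of 1-cells at $2,4,\dots,2h$, so that $t_h=1-2^{-h}$. Let $\mathbf y\ge0$ have loads at most 2. With $q=2$ in Lemma 4,
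$$y_{p_j}-t_j=\frac{y_{p_{j-1}}-t_{j-1}}2+\frac{\eta_j}4,$$
and therefore
$$|y_{p_h}-t_h|\le4\,\delta_2(\mathbf y).\tag{7}$$

The points of $\Lambda_T$ supported in $S$ form a nonempty face on which $\delta_2=0$. Each vertex of this face has the coordinate $1-2^{-h}$, so $\mu(T)\ge2^h$. Taking $h=c-2$ proves the first part.

For the second part take $h=\lfloor n/3\rfloor-1$. Let $\mathbf D$ be the metric of the chain, and obtain $\mathbf D'$ from $4\mathbf D$ by adding 1 to the distance of the pair $p_h$. The triangle inequalities of $4\mathbf D$ have slack at least 32, so $\mathbf D'$ is a metric. Its entries are at most $20(n-1)+1$. By (3) and (7),
$$\mathbf d'\cdot\mathbf y=40(2n-3)-4\,\delta_2(\mathbf y)+y_{p_h}\le40(2n-3)+t_h,$$
with equality at $\mathbf y=\boldsymbol\lambda$.

By duality, the length of $T$ under $\mathbf D'$ is $20(2n-3)+t_h/2$. By Lemma 2, every other PT has length at least $20(2n-3)+2$. This gives the stated optimum, whose denominator is $2^{\lfloor n/3\rfloor}$. Since $\mathbf D'$ is integral, $z_q$ has denominator at most $q$, and the last assertion follows. ■

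### 4.3. Gap Bound

Theorem 3 shows that the gap is positive, but not that it is large. To obtain the order $1/q$, we choose the bits so that every packing has $\sum_j|\eta_j|$ proportional to $L$. This amounts to finding an integer none of whose small multiples is, modulo $2^L$, a short signed sum of powers of two. Such a requirement is familiar from arithmetic codes, and we meet it by a count of Gilbert–Varshamov type (see [11] for both notions).

**Theorem 4.** *For every $n\ge850$ there is an integer metric on $n$ taxa, with entries at most $5n$, such that*
$$z_q<\Big(1-\frac1{16000\,q}\Big)z^*\qquad\text{for all }1\le q\le2^{n/12}.$$

**Proof.** Put $L=\lfloor(n-3)/6\rfloor\ge141$ and $Q=2^{L/2+1}$. Then $n\le6L+8$ and $Q\ge2^{n/12}$. Call $N\in\{0,\dots,2^L-1\}$ *bad* if
$$q'N+\sum_{j=1}^L2^{j-1}\eta_j\equiv0\pmod{2^L}\tag{8}$$
for some integer $1\le q'\le Q$ and some $\boldsymbol\eta\in\mathbb Z^L$ with $\|\boldsymbol\eta\|_1\le L/16$.

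The number of such vectors $\boldsymbol\eta$ is at most
$$\sum_{\boldsymbol\eta\in\mathbb Z^L}16^{\,L/16-\|\boldsymbol\eta\|_1}=2^{L/4}\Big(\frac{17}{15}\Big)^L\le2^{0.44L}.$$
For fixed $q'$ and $\boldsymbol\eta$, congruence (8) has at most $\gcd(q',2^L)$ solutions $N$. Moreover,
$$\sum_{q'\le Q}\gcd(q',2^L)\le\sum_{k=0}^L2^k\lfloor Q/2^k\rfloor\le(L+1)Q.$$
Hence at most $2(L+1)2^{0.94L}$ numbers are bad, which is less than $2^L$ for $L\ge141$. Choose $N=\sum_j\omega_j2^{j-1}$ that is not bad.

On $T=T_{n,2L}$ take the chain with bits $\omega_1,\dots,\omega_L$ in which cell $j$ has $i=4j-2$ and, if $\omega_j=0$, $i'=4j$. Consider its metric. Let $\mathbf y$ be a $q'$-packing of $T$ with $q'\le q\le Q$. The numbers $\eta_j$ of Lemma 4, taken with $q'$ in place of $q$, are integers. Their weighted sum telescopes:
$$\sum_{j=1}^L2^{j-1}\eta_j=2^{L+1}y_{p_L}-q'N.$$

Thus (8) holds. Since $N$ is not bad, $\|\boldsymbol\eta\|_1>L/16$, and Lemma 4 gives $\delta_{q'}(\mathbf y)>L/256$. By (3),
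$$z_q\le z_q(T)<z^*-\frac L{256\,q}.$$
Finally, $z^*=5(2n-3)\le60L+65\le61L$, and $256\cdot61<16000$. ■

The proportion of bad numbers tends to zero, so a random choice of the bits succeeds with probability tending to one. By Proposition 1 and Theorem 4, for every $q\ge1$ the supremum of $(z^*-z_q)/z^*$ over all metrics lies between $1/(16000q)$ and $2/q$.

### 4.4. Arbitrary Trees

The trees $T_{n,h}$ have a long spine, whereas a balanced PT has none. We show now that every PT with many cherries contains many short spines, and that cells placed on them can be connected.

Root $T$ at a leaf. A *window* is a spine, directed away from the root, that has at least seven wide indices. Its *body* consists of $v_1,\dots,v_r$ and their branches. The body is joined to the rest of $T$ only by its *upper edge* $v_0v_1$ and its *lower edge* $v_rv_{r+1}$.

**Lemma 5.** *If $T$ has $c\ge900$ cherries, then it has at least $c/900$ windows with pairwise disjoint bodies.*

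**Proof.** Let $c'\ge c-1$ be the number of cherries that do not contain the root. Call an internal vertex *large* if more than 64 cherries lie below it. Let $M\ge1$ be the number of large vertices with no large child. At most 128 cherries lie below each of them.

From each of these $M$ vertices, descend repeatedly to an internal child with the most cherries below it, until the common neighbor of a cherry is reached. The number of cherries is unchanged when the other child is a leaf, and it falls by a factor of at most two otherwise. It goes from at least 65 to 1, so the second case occurs at least seven times. This gives $M$ windows with disjoint bodies.

Exactly $M-1$ large vertices have two large children. The large vertices with exactly one large child therefore form at most $2M-1$ descending paths. Each branch of these paths contains at most 64 cherries, and together the branches contain at least $c'-128M$. Thus at least $c'/64-2M$ of the branches are not single leaves.

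Cut the paths into pieces with seven such branches each, leaving at most six unused on each path. This gives at least $c'/448-2M$ further windows, whose bodies are disjoint from each other and from the earlier ones. The total is at least
$$M+\max\Big\{0,\ \frac{c'}{448}-2M\Big\}\ge\frac{c'}{896}\ge\frac c{900}.\qquad■$$

**Theorem 5.** *Every PT with $c$ cherries satisfies $\mu(T)\ge2^{\lfloor c/900\rfloor}$.*

**Proof.** We may assume that $c\ge900$. Take the windows of Lemma 5 and contract each body to a vertex. Number them $W_1,\dots,W_H$ in the order in which a depth-first traversal from the root first reaches them. In the contracted tree, let $\pi_j$ be the directed path from $W_j$ to $W_{j+1}$ for $j<H$, and let $\pi_H$ lead from $W_H$ to the root.

The directed edges of $\pi_j$ are all traversed between the first visits to $W_j$ and $W_{j+1}$, or after the first visit to $W_H$ if $j=H$. Hence each edge is used by at most one $\pi_j$ in each direction. For $k\ge 2$, the path $\pi_{k-1}$ reaches $W_k$ by its upper edge, and no $\pi_j$ descends the upper edge of $W_1$. Consequently, a path $\pi_j$ can pass through a body $W_k$ only upward, and then $j>k$.

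In each window let $i,i',i''$ be the second, fourth and sixth wide indices. Place a 1-cell without input at $i$ in $W_1$, and a 0-cell at $i,i'$ in each other window. Use the values (5), so that the output in $W_j$ has value $2^{-j}$. We define a path $p_j$ of value $2^{-j}$ that follows $\pi_j$. It ends as the input of the cell in $W_{j+1}$, or at the root if $j=H$. There are two cases.

- If $\pi_j$ leaves $W_j$ by its lower edge, then $p_j$ is the output of the cell in $W_j$.
- If $\pi_j$ leaves $W_j$ by its upper edge, let the output of the cell end at $b_{i''+1}$. Add the path $\beta_{i''}=\{a_{i''},b_{i''+1}\}$ with value $1-2^{-j}$, and let $p_j$ start at $a_{i''}$ and climb the spine.

In the second case, the turn $\theta^-_{i''+1}$ is used exactly by the output and $\beta_{i''}$, and the turn $\theta^0_{i''}$ is used exactly by $\beta_{i''}$ and $p_j$. Both have load 1. As $i''\ge i'+2$, these two branches are not occupied by the cell.

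We check that the resulting vector is a partial tour. An edge at a vertex outside the bodies carries at most two paths, each of value at most $1/2$. In $W_k$, at most one path $p_j$ climbs the spine, and it has $j\ge k$. Apart from this path, a through turn of $W_k$ has load at most $(1+t)/2$, where $t$ is the value of the input. This follows from Lemma 3 at the vertices of the cell, and the other through turns carry only the input or the output.

The load of a through turn is therefore at most $\frac12+\frac12$ for $k=1$, and at most $\frac12+2^{-k}+2^{-k}\le1$ for $k\ge2$. A path that passes through a body uses only its through turns. So the remaining turns have load at most 1 by Lemma 3 and the description of the second case, and all cells are respected.

Take a completion. Let $\boldsymbol\lambda$ be a vertex of the face of $\Lambda_T$ formed by the points whose support is contained in that of the completion. Then $\boldsymbol\lambda$ respects every cell and gives load 1 to every turn. In the second case above, the two additional turns force $p_j$ to have the same value as the output. Hence (6) gives $2\lambda_{p_1}=1$ and $2\lambda_{p_j}=\lambda_{p_{j-1}}$ for $j\ge2$. Thus $\lambda_{p_H}=2^{-H}$, and $\mu(T)\ge2^H$. ■

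A uniformly random PT on $n$ taxa has $(1/4+o(1))n$ cherries with probability tending to one [12]. Theorems 2 and 5 therefore give $\mu(T)=2^{\Theta(n)}$ for almost all PTs. By Theorem 1, almost every PT is the only optimal tree of some metric on which $z_q<z^*$ until $q$ is exponential in $n$.

## 5. CONCLUSION

The matching, TSP and triangular bounds of [2] can be strengthened by adapting the packing to the tree and by allowing each edge to be used $q$ times. We have determined, up to constant factors, what this achieves in the worst case. The relative gap is of order $1/q$, and for large $n$ one metric keeps it at that order for exponentially many values of $q$. On metrics the gap closes once $q$ reaches $2^{n-4}$, and the value of $q$ required by an individual tree is exponential in its number of cherries.

These limits concern integer packings. They do not apply to fractional packings, which give the length of a fixed tree by linear programming.

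We have not optimized the constants 900 and 16000. The largest multiplicity among trees with $c\ge3$ cherries lies between $2^{c-2}$ and $2^{2c-5}$, and its exact growth rate remains open. The bits in Theorem 4 are obtained by counting, and an explicit choice would also be of interest.
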